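\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\calM}{\mathcal M}
\newcommand{\calF}{\mathcal F}
\newcommand{\calC}{\mathcal C}
\newcommand{\calA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Leb}{\mathrm{Leb}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{prp}{Proposition}
\begin{document}

\title{How Many Rounds of Screening Are Needed in Sparse Multivariate Varying-Coefficient Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic studies with many phenotypes often screen markers one at a time before fitting a joint model. We determine how weak an effect can be if it is to survive $m$ rounds of screening, whatever utility is used for ranking. We consider a varying-coefficient model with $p$ independent bounded covariates, at most $s$ of them active, a uniform index variable, Gaussian noise, and coefficient functions of smoothness $d>1/2$. There are $q=n^{\gamma+o(1)}$ responses, with $\gamma\le 4d-1$, and $s\log p=n^{o(1)}$. Let each active coefficient have mean square at least $n^{-\kappa}$ per response. For unrestricted selection the critical value of $\kappa$ is $\kappa_J=(4d+2d\gamma)/(4d+1)$. For $m$ rounds of screening we show that it is $\min(\kappa_m,\kappa_J)$, where $\kappa_m$ is an explicit strictly increasing sequence with $\kappa_1=4d/(4d+1)$. This holds if the covariates have a smooth density and $s>m$, and for every covariate distribution if $s/\log n\to\infty$. The lower bound uses models of rank one and the upper bound needs no rank constraint, so reduced rank does not change the exponent. In contrast, if the covariate distribution has an atom, as genotypes do, and $s=o(\log n)$, a single round attains $\kappa_J$.

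\vspace{0.5cm}
\noindent\textbf{Short title:} Rounds of screening in VC models
\end{abstract}

\section{Introduction}

In their analysis of the Framingham Heart Study, \citet{lianma} related 15 phenotypes of 292 subjects to 32164 SNPs, with genetic effects that vary with physical activity. Their penalized reduced-rank estimator could only be computed for a few hundred SNPs. They therefore ranked the SNPs by a marginal reduced-rank fit and kept the best 250. Any effect lost at this first step is lost for good, so it matters how weak an effect the step can retain.

The model is
\begin{equation}\label{eqn:model}
Y_i=f_0(T_i)+\sum_{j=1}^pX_{ij}f_j(T_i)+E_i,\qquad i=1,\ldots,n,
\end{equation}
where $Y_i\in R^q$ and $f_j:[0,1]\to R^q$. Theorem 3 of \citet{lianma} retains covariates whose marginal signal is at least $qn^{-\kappa}$, for $\kappa<1/2$. The range of $\kappa$ does not widen as responses are added. Their simulations found at most a small gain from the rank constraint in screening, and they left iterated screening aside. It is natural to ask whether a better utility could profit from many responses or from low rank, and how much each further iteration would add.

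Independence screening goes back to \citet{fanlv}. Versions for varying coefficients are due to \citet{fmd} and \citet{llw}, and a further treatment of multivariate responses is in \citet{he}. Conditional and forward versions are studied by \citet{barut} and \citet{cheng}. These papers give sufficient conditions for particular procedures. In linear models it is known that strong predictors act as noise for marginal correlations, so that lowering the true noise eventually stops helping \citep{frg,genovese,roy}. Those results concern one utility and one round. Thresholds for unrestricted nonparametric selection come from minimax testing \citep{ingster,comminges,stepanova}. To our knowledge, the optimal signal strength for a given number of rounds with arbitrary utilities has not been determined.

We find its exponent under conditions (c1)--(c4) below, which include independence of the covariates. Let $d$ be the smoothness, $s$ the sparsity and $q=n^{\gamma+o(1)}$, and put
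\[
\alpha=\frac{4d}{4d+1},\qquad \beta=\frac{2d}{2d+1},\qquad \kappa_J=\alpha\Big(1+\frac\gamma2\Big).
\]
Unrestricted selection has critical exponent $\kappa_J$. Suppose that the covariates have a smooth density and $s>m$, or that $s/\log n\to\infty$. Then $m$ rounds of screening have critical exponent $\min(\kappa_m,\kappa_J)$, where for $d\ge1$
\begin{equation}\label{eqn:closed}
\kappa_m=(2d+1)\left\{1-\frac{(8d^2-2d+1)\beta^m-2^{1-m}}{(2d-1)(4d+1)}\right\}.
\end{equation}
In particular $\kappa_1=\alpha$. Thus the limit $1/2$ can be raised to $4d/(4d+1)$, but no marginal utility goes further, however many responses share a single factor.

Peeling off signals of decreasing strength is familiar from successive decoding \citep{joseph}. Iterating the usual testing rate in that way would give $\alpha+\alpha^2+\cdots+\alpha^m$, which is larger than (\ref{eqn:closed}) for $m\ge2$. The reason is that a varying coefficient can concentrate on a small set, where it is tall enough to mask the next one. Our least favorable coefficients live on the successive generations of a random Cantor set.

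Discrete covariates behave differently when $s$ is small. If their distribution has an atom and $s=o(\log n)$, we construct a marginal utility that attains $\kappa_J$ in one round. For genotypes and $\gamma>0$, the critical exponent of independence screening therefore drops from $\kappa_J$ to $\alpha$ as $s$ passes the order $\log n$.

Section 2 defines the rules, gives an algorithm and states the matching bounds. Section 3 treats discrete covariates. Section 4 evaluates the exponents, and Section 5 discusses what remains open. The proofs are in the Appendix.

\section{Iterated Screening with Arbitrary Utilities}

\subsection{Setup and Screening Rules}

For $y,y'\in R^q$ write $\langle y,y'\rangle=y^\top y'/q$ and $|y|^2=\langle y,y\rangle$, so that sizes are measured per response. Let $Y$, $T$ and $X_j$ collect the $n$ responses, index values and values of covariate $j$. The active set is $\calM=\{j\ge1:f_j\not\equiv0\}$.

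\begin{defi}\label{def:rule}
An $m$-round rule with list size $N$ starts from $S_0=\emptyset$. In round $k$, each $j\notin S_{k-1}$ receives a utility $U_k(Y,T,X_{S_{k-1}},X_j)$, and the $N$ covariates of largest utility are added to form $S_k$. Here $U_k$ is any measurable function, and $X_{S_{k-1}}$ lists the retained columns in order of entry. Ties are broken by independent uniform labels attached to the columns.
\end{defi}

The functions $U_k$ may depend on all parameters of the problem, and no limit is placed on their computational cost. One round covers the ranking of \citet{lianma}, with any spline basis and with ranks chosen by cross-validation. Several rounds cover forward selection and the Greedy-INIS method of \citet{fmd}, since refitting or pruning the retained columns can be done inside $U_k$.

A procedure that in each round accepts the covariates passing a test, given those accepted earlier, is also covered if it accepts at most $N$ in total. One takes the indicator of passing as the utility, and recomputes the accepted set from the retained columns.

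To define the exponents, put for $0\le c\le1$
\[
\lambda(c)=\min\Big\{\alpha,\frac{4d+c}{4d+2}\Big\},\qquad
\psi(c)=\frac{\max\{c/2,\;c-\alpha/2\}}{\lambda(c)}.
\]
Both expressions change branch at $c=\alpha$, and $\beta\le\lambda(c)\le\alpha$. Let $c_1=1$, $c_{k+1}=\psi(c_k)$ and
\begin{equation}\label{eqn:kappa}
\kappa_m=\sum_{k=1}^m\lambda(c_1)\lambda(c_2)\cdots\lambda(c_k).
\end{equation}
This sequence is strictly increasing. Lemma \ref{lem:exp} shows that it tends to $2d+1$ for $d>1/2$, and that it equals (\ref{eqn:closed}) for $d\ge1$.

\subsection{Computational Algorithm}\label{sec:alg}

Let $D=\lceil d\rceil$, $\nu=q^{-1/2}$, $\Lambda=s\log^2(np)$ and $G=\lceil\Lambda\rceil$. Split the sample into $m$ batches of size $n_0=\lfloor n/m\rfloor$, one for each round. Let $S$ be the set accepted before the current round; if $|S|>s$, stop. Carry out the following steps for every $h\in\{1,1/2,1/4,\ldots\}$ with $B=\lfloor n_0h/(4G)\rfloor\ge2$.
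\begin{enumerate}
\item Cut $[0,1]$ into dyadic cells of length $h$. In each cell, divide the first $2BG$ observations of the batch into $B$ pilot groups and $B$ test groups, each of size $G$. Skip this $h$ if some cell has too few observations.
\item Within a group, let $\Pi$ be the projection of $R^G$ onto the orthogonal complement of the vectors $(X_{ij}T_i^l)_i$, for $j\in S\cup\{0\}$ and $0\le l<D$, where $X_{i0}=1$. Let $\theta$ be the first nonzero column of $\Pi$, scaled so that $\sum_i\theta_i^2=1$. Put
\[
R=\sum_i\theta_iY_i,\qquad \xi_j=\sum_i\theta_iX_{ij}.
\]
\item For each cell $I$, let $\hat v_I=\nu+h^{2d}+\max\big||R|^2-1\big|$, with the maximum over its pilot groups. Form the strata $\calC_v=\{I:v\le\hat v_I<2v\}$ for $v=\nu,2\nu,4\nu,\ldots$.
\item Let $\calC$ be a single cell or a nonempty stratum. With $g,g'$ running over the test groups of $I$, compute
\begin{equation}\label{eqn:test}
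Q_j=\sum_{I\in\calC}\sum_{g\ne g'}\xi_{gj}\xi_{g'j}\langle R_g,R_{g'}\rangle,\qquad
V^2=\sum_{I\in\calC}\sum_{g\ne g'}\langle R_g,R_{g'}\rangle^2 .
\end{equation}
Accept $j\notin S$ if $Q_j>\Lambda V$ for some $h$ and $\calC$.
\end{enumerate}
We write $\hat S_k$ for the set accepted after $k$ rounds. The cost is linear in $p$ and polynomial in $n$ and $q$. Step 3 keeps cells in which undiscovered covariates are strong from swamping the cells in which they are weak.

\subsection{Asymptotic Analysis}

The number of rounds $m$ and the constants $d>1/2$, $L>0$ and $\kappa>0$ are fixed. We assume the following.
\begin{itemize}
\item[(c1)] The $T_i$ are uniform on $[0,1]$. The $X_{ij}$ have a fixed bounded distribution $P_X$ with mean zero and variance one. The $E_i$ are $N(0,I_q)$. All these variables are independent.
\item[(c2)] Each coordinate $g$ of each $f_j$, $j\ge0$, satisfies $|g(t)|\le L$ and $|g^{(D-1)}(t)-g^{(D-1)}(t')|\le L|t-t'|^{d-D+1}$.
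\item[(c3)] $|\calM|\le s$, and $\int_0^1|f_j|^2\ge n^{-\kappa}$ for $j\in\calM$.
\item[(c4)] $q=n^{\gamma+o(1)}$ with $0\le\gamma\le4d-1$. Also $s\log p=n^{o(1)}$, $1\le s\le N$ and $sN=o(p)$.
\end{itemize}
Let $\calF(\kappa,r)$ be the set of coefficient functions satisfying (c2) and (c3) whose values all lie in some $r$-dimensional subspace of $R^q$. The case $r=q$ imposes no rank constraint. When $f_0=0$, the signal bound in (c3) is that of condition (s1) in \citet{lianma}. The bound on $\gamma$ is equivalent to $\kappa_J\le2d$, and it always allows $q=n$.

We call $P_X$ \emph{smooth} if it has an infinitely differentiable density $\varphi_0$ on the line such that $\varphi_0^{(l)}(X)/\varphi_0(X)$ has finite moments of all orders, for every $l$. An example is the density proportional to $\exp\{-1/(x_0^2-x^2)\}$ on $(-x_0,x_0)$.

The first result is a benchmark, proved by the classical method of \citet{ingster}.

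\begin{prp}\label{prp:joint}
Assume (c1) and (c4), and let $\kappa>\kappa_J$. Any set $\hat S$ of size at most $mN$ computed from the full data satisfies $\inf_{\calF(\kappa,1)}P(\calM\subseteq\hat S)\to0$.
\end{prp}

\begin{thm}\label{thm:lower}
(Lower bound for $m$ rounds) Assume (c1) and (c4). Suppose that either (a) $P_X$ is smooth and $s>m$, or (b) $s/\log n\to\infty$. If $\kappa>\min(\kappa_m,\kappa_J)$, then every $m$-round rule satisfies
\[
\inf_{\calF(\kappa,1)}P(\calM\subseteq S_m)\to0 .
\]
\end{thm}

\begin{thm}\label{thm:upper}
(Matching upper bound) Assume (c1) and (c4). Suppose that $\kappa<\min(\kappa_m,\kappa_J)$, or that $\kappa<\kappa_J$ and $s\le m$. Then the algorithm of Section \ref{sec:alg} satisfies
\[
\inf_{\calF(\kappa,q)}P(\hat S_m=\calM)\to1 .
\]
\end{thm}

\begin{rmk}
Under (a) or (b), the critical exponent is thus $\min(\kappa_m,\kappa_J)$ for every rank $r$ and every list size allowed by (c4). Below it the active set is recovered exactly. Above it, even a list of size $o(p/s)$ misses an active covariate. The second case of Theorem \ref{thm:upper} shows that $s>m$ is needed in (a). Since $\kappa_m\to2d+1>\kappa_J$, a number of rounds depending only on $d$ always reaches $\kappa_J$, so Proposition \ref{prp:joint} is sharp too.
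\end{rmk}

\section{Independence Screening with Discrete Covariates}\label{sec:atom}

Suppose that $P_X$ has an atom. Occasionally all subjects in a small group agree on every active covariate other than $j$. A polynomial contrast then cancels those covariates, although we do not know which they are. Such groups have small $|R|$, which suggests downweighting the others. The use of a finite alphabet to separate unobserved sources appears in another setting in \citet{behr}.

We run one round of the algorithm with $S=\emptyset$ and group size $G=D+1$, omitting Step 3. In (\ref{eqn:test}) we replace $R$ by
\begin{equation}\label{eqn:damp}
\tilde R=(1+\tau)^{q/2+1}\exp(-\tau q|R|^2/2)\,R,\qquad \tau=\frac1{qv-1}.
\end{equation}
Here $v$ runs over the grid $\{2^l\nu:1\le l\le\Lambda\}$, and $\calC$ is a single cell or the set of all cells. Let $\tilde S$ contain the covariates for which $Q_j>\Lambda V$ for some $h$, $v$ and $\calC$. Whether $j\in\tilde S$ depends only on $(Y,T,X_j)$.

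\begin{thm}\label{thm:atom}
Assume (c1) and (c4). Suppose that $P_X$ has an atom and $s=o(\log n)$. If $\kappa<\kappa_J$, then $\inf_{\calF(\kappa,q)}P(\tilde S=\calM)\to1$.
\end{thm}

\begin{rmk}
By Theorem \ref{thm:lower}(b), the conclusion fails for every one-round rule when $s/\log n\to\infty$ and $\kappa>\alpha$. The order $\log n$ in Theorem \ref{thm:atom} therefore cannot be improved when $\gamma>0$.
\end{rmk}

\section{Numerical Examples}

Table \ref{tab:exp} evaluates the formulas for $d=2$, under (a) or (b) of Theorem \ref{thm:lower}. The last row gives $\gamma_m=2(\kappa_m/\alpha-1)$, the largest $\gamma$ for which $m$ rounds reach the unrestricted exponent.

\begin{table}[h]
\centering
\caption{Critical exponents for $d=2$.}\label{tab:exp}
\vspace{0.1in}
\begin{tabular}{lccccc}
\hline
$m$&1&2&3&4&5\\
\hline
$\kappa_m$&0.89&1.66&2.30&2.82&3.25\\
$\alpha+\cdots+\alpha^m$&0.89&1.68&2.38&3.01&3.56\\
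$\gamma_m$&0&1.725&3.17&4.35&5.32\\
\hline
\end{tabular}
\end{table}

For $q=n$, the critical signal is $n^{-8/9}$ with one round and $n^{-4/3}$ with two, and the latter is also the limit for unrestricted selection. Two rounds reach that limit as long as $\gamma\le1.725$, and eight rounds reach it for every $\gamma\le7$.

\section{Conclusion and Discussion}

Under (a) or (b) of Theorem \ref{thm:lower}, the benefit of many responses is obtained by iterating the screening step. It cannot be obtained by changing the marginal utility or by constraining the rank. This is consistent with the small gains that \citet{lianma} observed for reduced-rank screening. With $o(\log n)$ active discrete covariates, a nonlinear utility can replace iteration.

Our results concern exponents. They leave room for a rank constraint to gain a factor $n^{o(1)}$, or to matter when $\log p$ is a power of $n$. The lower bounds apply to any larger model that contains independent designs, but the upper bounds use independence. We have not treated $\gamma>4d-1$, discrete covariates with $s\asymp\log n$, or densities such as the uniform with small $s$.

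\section*{Appendix A: Proof for Proposition \ref{prp:joint} and Theorem \ref{thm:lower}}

Throughout, $C$ denotes a positive constant that may change from line to line, and $n$ is large. We write $x\lesssim y$ if $x\le n^{o(1)}y$, uniformly in the coefficient functions and in any cells or covariates involved. Fix a $C^\infty$ function $K$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $K_I$ be its copy rescaled to an interval $I$. For disjoint intervals of length $h\le 1$, the function $a\sum_I\pm K_I$ satisfies (c2) when $a\le h^d/C$.

\medskip\noindent
\textbf{Proof of Proposition \ref{prp:joint}.}
Take $\kappa_J<\kappa'<\kappa$, a dyadic $h\asymp n^{-\kappa'/(2d)}$ and $a=h^d/C$. Let $P_j$ be the law of the data when the only nonzero coefficient is $f_j=a\sum_I\varepsilon_IK_I\,w$. Here $I$ runs over all cells of length $h$, and the signs $\varepsilon_I$ and the vector $w\in\{\pm1\}^q$ are uniformly random. Every such $f_j$ gives a member of $\calF(\kappa,1)$. Let $P_0$ be the law when all coefficients vanish.

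Put $z_I=\sum_iX_{ij}^2K_I(T_i)^2$, and let primes denote independent copies. Given the design, the second moment of $dP_j/dP_0$ is
\[
E\exp\Big(a^2w^\top w'\sum_I\varepsilon_I\varepsilon_I'z_I\Big)\le\Big(1-a^4q\sum_Iz_I^2\Big)^{-1/2},
\]
when the bracket is positive. This follows by bounding the moment generating functions of the two sign sums by Gaussian ones. Next,
\[
a^4q\,E\sum_Iz_I^2\le Ca^4q(n^2h+n)\lesssim n^{\gamma+2-2\kappa'/\alpha}+n^{\gamma+1-2\kappa'}.
\]
Both exponents are negative, the second because $2\kappa_J\ge\gamma+1$ when $\gamma\le4d-1$. So $P_j$ and $P_0$ are within $o(1)$ in total variation, uniformly in $j$. Hence $p^{-1}\sum_jP_j(j\in\hat S)\le mN/p+o(1)\to0$. \hfill$\Box$

\medskip
We need two lemmas for Theorem \ref{thm:lower}. For $0\le k\le m$ put $\bar c_k=c_{m-k+1}$, so that $\bar c_m=1$ and $\bar c_{k-1}=\psi(\bar c_k)$. Let $e_0=0$ and $e_k=\lambda(\bar c_k)(1+e_{k-1})$. Then $e_m=\kappa_m$ by (\ref{eqn:kappa}). Call a level $k\ge1$ \emph{sparse} if $\bar c_k<\alpha$, and \emph{dense} otherwise. Starting from $\eta_0=\omega_0=0$, define
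\begin{equation}\label{eqn:rec}
\begin{aligned}
&\text{sparse:}&(2d+1)\eta_k&=1+2d\eta_{k-1},&\omega_k&=(\omega_{k-1}+\eta_k)/2;\\
&\text{dense:}&(4d+1)\eta_k&=2+4d\eta_{k-1}-\omega_{k-1},&\omega_k&=\omega_{k-1}.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:exp}
For $1\le k\le m$ we have $\eta_k>\eta_{k-1}$ and $\omega_{k-1}\le\omega_k<\eta_k$. Moreover $2d\eta_m+\omega_m=\kappa_m$, $\kappa_m\to2d+1$, and (\ref{eqn:closed}) holds for $d\ge1$.
\end{lem}
\textbf{Proof of Lemma \ref{lem:exp}.}
On both branches $\psi(c)\le c/(2\beta)$, and $2\beta>1$. So the sparse levels come first, and the number of dense levels is bounded in $m$. On the sparse levels,
\[
\eta_k=1-\beta^k,\qquad \omega_k=1-\frac{2d\beta^k-2^{-k}}{2d-1}.
\]
On the dense levels $\omega_k$ is a constant $\omega<1$, and $2-\omega-\eta_k=\alpha(2-\omega-\eta_{k-1})>0$. Together with (\ref{eqn:rec}), this gives the inequalities, and shows that $\eta_m,\omega_m\to1$ as $m\to\infty$.

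Substituting (\ref{eqn:rec}) gives, in both cases,
\[
2d\eta_k+\bar c_k\omega_k=\lambda(\bar c_k)\{1+2d\eta_{k-1}+\psi(\bar c_k)\omega_{k-1}\}.
\]
The left side therefore equals $e_k$, and $k=m$ gives the identity for $\kappa_m$. For $d\ge1$ we have $c_2=1/(2\beta)<\alpha$, so only level $m$ is dense. Then $\kappa_m=\alpha(1+2d\eta_{m-1})+(1-\alpha/2)\omega_{m-1}$, which is (\ref{eqn:closed}). \hfill$\Box$

\medskip
The next lemma builds a smooth variable from a small team of covariates. Averaging a characteristic function over the weights is a known device; see \citet{klartag}. The bound on the score in its proof is a case of a result of \citet{bobkov}, for which we include a short argument.

\begin{lem}\label{lem:team}
Assume (a) or (b) of Theorem \ref{thm:lower}, and fix an integer $\ell\ge1$. There are $u=O(\log n)$ with $(m+1)u\le s$, and weights $b_1,\ldots,b_u\in[1,2]$, with the following property. Let $X_1,\ldots,X_u\sim P_X$ and $\zeta\sim N(0,1)$ be independent. The density $\varphi$ of $Z=\sum_jb_jX_j+n^{-2d}\zeta$ satisfies
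\[
E\big|\varphi^{(l)}(Z)/\varphi(Z)\big|^\ell\lesssim1,\qquad 1\le l\le\ell .
\]
\end{lem}
\textbf{Proof of Lemma \ref{lem:team}.}
Under (a), take $u=b_1=1$. Then $\varphi^{(l)}(Z)/\varphi(Z)$ is the conditional expectation of $\varphi_0^{(l)}(X_1)/\varphi_0(X_1)$ given $Z$, and Jensen's inequality applies.

Under (b), write $Z$ as a sum of $\ell(\ell+1)$ i.i.d.\ blocks. Each block is distributed as $\sum_{j\le u_0}b_jX_j+\sigma\zeta$, with $\sigma=n^{-2d}/\sqrt{\ell(\ell+1)}$, and has density $\varphi_1$.

We first bound the total variation of $\varphi_1$. Let $\hat P$ be the characteristic function of $P_X$. Since $E(X_1-X_2)^2=2$, we have $P(|X_1-X_2|\ge1)>0$. Hence there is $\varrho<1$ such that, for $|t|\ge1$,
\[
\int_1^2|\hat P(bt)|^2db=E\int_1^2\cos\{bt(X_1-X_2)\}\,db\le\varrho .
\]
For independent uniform weights in $[1,2]$, Plancherel's identity shows that the mean of $\int(\varphi_1')^2$ is at most $1+C\varrho^{u_0}\sigma^{-3}$. With $u_0=\lceil C\log n\rceil$ we can thus fix weights for which $\int(\varphi_1')^2\le2$. The sum $\sum_jb_jX_j$ is bounded by $Cu_0$. Apply the Cauchy--Schwarz inequality on $[-Cu_0-1,Cu_0+1]$, and the Gaussian tail outside it, to get $\Upsilon:=\int|\varphi_1'|\le C\sqrt{\log n}$.

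Next let $\Sigma$ be the sum of $\ell+1$ blocks $Z_i$. Realize $Z_i$ as the abscissa of a uniform point under the graph of $\varphi_1$. Let $J_i$ be the maximal horizontal interval under the graph through that point, and let $r_i$ be the distance from $Z_i$ to its nearer endpoint. Given the intervals, the $Z_i$ are independent and uniform on them. Twice the number of such intervals at a given height, integrated over the height, equals $\Upsilon$. Therefore $P(r_i\le x)\le\Upsilon x$.

The functions $w_i=r_i/\sum_{i'}r_{i'}$ sum to one, and $w_i$ vanishes when $Z_i$ is an endpoint of $J_i$. Also $|\partial_iw_i|\le1/\max_{i'}r_{i'}$. For smooth $F$ with compact support, integration by parts gives $EF'(\Sigma)=-E[F(\Sigma)\sum_i\partial_iw_i]$. So the score of $\Sigma$, that is, the logarithmic derivative of its density evaluated at $\Sigma$, is $E[\sum_i\partial_iw_i\mid\Sigma]$. As $P(\max_ir_i\le x)\le(\Upsilon x)^{\ell+1}$, its $\ell$th absolute moment is at most $C\Upsilon^\ell$.

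Finally, $Z$ is a sum of $\ell$ independent copies of $\Sigma$. Differentiating $l$ of the convolution factors once each shows that $\varphi^{(l)}(Z)/\varphi(Z)$ is the conditional expectation of a product of $l$ independent scores. The claim follows with $u=\ell(\ell+1)u_0$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:lower}.}
By Proposition \ref{prp:joint} we may assume $\kappa_m<\kappa\le\kappa_J\le2d$. Then $\eta_m<1$. Fix $\epsilon>0$ with $2(m+1)\epsilon<\kappa-\kappa_m$, and apply Lemma \ref{lem:team} with $\ell>1+8/\epsilon$.

\emph{Step 1: the prior.}
Let $h_k$ be the largest dyadic length not exceeding $n^{-\eta_k}$, and put
\[
a_k=n^{-(k+1)\epsilon}h_k^d,\qquad \pi_k=n^{\omega_{k-1}-\omega_k}.
\]
The interval $[0,1]$ is the only active cell of level $0$. The candidates of level $k$ are the dyadic cells of length $h_k$ in the middle half of an active cell of level $k-1$. Each candidate becomes active independently with probability $\pi_k$. Give all active cells independent symmetric signs $\varepsilon_I$, and let $g_k=a_k\sum_I\varepsilon_IK_I$, summed over the active cells of level $k$.

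Choose disjoint teams $\calA_0,\ldots,\calA_m$ of $u$ covariates, each carrying the weights of Lemma \ref{lem:team}. Let $\one$ be the vector of ones in $R^q$. Set $f_j=b_jg_k\one$ for $j\in\calA_k$, and let all other coefficients vanish. Write $W_{ik}=\sum_{j\in\calA_k}b_jX_{ij}$.

The number $A_k$ of active cells is binomial given $A_{k-1}$. For $k\ge1$, its mean is $2^{-k}n^{-\omega_k}/h_k\asymp n^{\eta_k-\omega_k}\to\infty$. By induction and Chebyshev's inequality, $A_k/EA_k\to1$ in probability. With probability tending to one, therefore,
\[
\int g_k^2\asymp n^{-2(k+1)\epsilon-2d\eta_k-\omega_k}\ge n^{-2(m+1)\epsilon-\kappa_m}\qquad(0\le k\le m).
\]
Since also $a_k=o(h_k^d)$, the prior gives probability tending to one to $\calF(\kappa,1)$.

\emph{Step 2: team $k-1$ masks all later teams.}
Fix $1\le k\le m$. Let $P^{(k)}$ be the law, under the prior, of the data with the columns in $\calA_{k-1}$ deleted. Let $P_0^{(k)}$ be the same law when $g_k,\ldots,g_m$ are replaced by zero. We claim that their total variation distance tends to zero.

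Condition on $T$, the undeleted columns and $g_0,\ldots,g_{k-1}$. These have the same distribution in both cases. Since $qn^{-4d}\le1$, we can write $E_i=n^{-2d}g_{k-1}(T_i)\zeta_i\one+E_i'$, with independent Gaussian $\zeta_i\sim N(0,1)$ and $E_i'$. Then
\[
Y_i=\Big\{\sum_{l<k-1}W_{il}g_l(T_i)+g_{k-1}(T_i)(Z_i+\Delta_i)\Big\}\one+E_i',
\]
where the $Z_i=W_{i,k-1}+n^{-2d}\zeta_i$ are i.i.d.\ with density $\varphi$. Here $\Delta_i=\sum_{l\ge k}W_{il}g_l(T_i)/g_{k-1}(T_i)$ if $T_i$ lies in a candidate of level $k$, and $\Delta_i=0$ otherwise. It suffices to compare $(Z_i+\Delta_i)_i$ with $(Z_i)_i$.

On the candidates $|g_{k-1}|=a_{k-1}$, so $|\Delta_i|\le Cu\delta$ with $\delta=a_k/a_{k-1}\le n^{-\epsilon}$. The vectors $(\Delta_i)_{T_i\in I}$ are independent across candidates $I$. Such a vector vanishes if $I$ is inactive. If $I$ is active it is symmetric, as is seen by reversing the signs of $I$ and all its descendants.

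Let $\bar\sigma_l$ be the function $\varphi^{(l)}/\varphi$, set to zero where its modulus exceeds $n^{\epsilon/4}$, and then centered under $\varphi$. Define
\[
H_\Delta=\sum_{l=1}^{\ell-1}\frac{(-\Delta)^l}{l!}\bar\sigma_l,\qquad \vartheta=n^{\epsilon/2}\delta .
\]
For $|\Delta|\le Cu\delta$ we have $|H_\Delta|\le\vartheta<1$ and $|H_\Delta+H_{-\Delta}|\le\vartheta^2$. In particular $\varphi(1+H_\Delta)$ is a density. By Taylor's formula in $L_1$, the identity $\int\varphi^{(l)}=0$ and Lemma \ref{lem:team},
\[
\int|\varphi(z-\Delta)-\varphi(z)\{1+H_\Delta(z)\}|\,dz\lesssim n^{-\ell\epsilon}+n^{-(\ell-1)\epsilon/4}=o(n^{-2}).
\]
We may thus replace all shifted densities by $\varphi(1+H_{\Delta_i})$, at a total cost $o(1)$.

With probability tending to one, every candidate contains at most $2nh_k$ observations. After the replacement, the $\chi^2$ divergence within a candidate $I$ is
\[
\pi_k^2\Big\{E\prod_{T_i\in I}(1+\rho_i)-1\Big\},\qquad \rho_i=\int H_{\Delta_i}H_{\Delta_i'}\varphi ,
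\]
where $\Delta$ and $\Delta'$ are independent copies given that $I$ is active. We have $|\rho_i|\le\vartheta^2$, and by symmetry $E\rho_i=\int(EH_{\Delta_i})^2\varphi\le\vartheta^4$. By (\ref{eqn:rec}),
\[
nh_k\vartheta^2\asymp n^{-\epsilon-t_k},\qquad
t_k=\begin{cases}0,&k\text{ sparse},\\(\eta_k-\omega_{k-1})/2,&k\text{ dense}.\end{cases}
\]
This tends to zero. Using $\prod_i(1+\rho_i)\le1+\sum_i\rho_i+(\sum_i\rho_i)^2$ and $nh_k\ge1$, we bound the divergence by $C\pi_k^2n^{-2\epsilon-2t_k}$.

The expected number of candidates is $O(n^{\eta_k-\omega_{k-1}})$. For both kinds of level,
\[
2(\omega_k-\omega_{k-1})+2t_k=\eta_k-\omega_{k-1}.
\]
So the divergences sum to $O_p(n^{-2\epsilon})$. Since the cells are independent, the claim follows.

\emph{Step 3: round $k$ does not reach team $k$.}
Let $\Omega_k$ be the event that $S_k$ misses $\calA_k\cup\cdots\cup\calA_m$. The event $\Omega_0$ is certain. Fix $k\ge1$, and let $S_l'$ be the sets produced by the same rule, with the same tie-breaking labels, after deleting the columns in $\calA_{k-1}$.

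On $\Omega_{k-1}$, no deleted column is chosen before round $k$, so $S_l'=S_l$ for $l<k$. In round $k$, deletion only removes competitors, so $S_k\setminus\calA_{k-1}\subseteq S_k'$. Hence on $\Omega_{k-1}\setminus\Omega_k$ the set $S_k'$ meets $\calA_k\cup\cdots\cup\calA_m$.

Under $P_0^{(k)}$, the columns outside $\calA_0\cup\cdots\cup\calA_{k-1}$ are i.i.d.\ and independent of the other data. By exchangeability, $S_k'$ meets the later teams with probability at most $smN/(p-s)\to0$. Step 2 now gives $P(\Omega_{k-1}\setminus\Omega_k)\to0$.

Summing over $k$ shows that $S_m$ misses $\calA_m$ with probability tending to one under the prior. Together with Step 1, this proves the theorem. \hfill$\Box$

\section*{Appendix B: Proof for Theorems \ref{thm:upper} and \ref{thm:atom}}

``With high probability'' means with probability at least $1-Cn^{-\epsilon_0}$ for some $\epsilon_0>0$, uniformly in the coefficient functions, $S$ and $j$. We may take unions of $s=n^{o(1)}$ such failure events. Note that $\Lambda,G\lesssim1$.

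Each round uses a fresh batch, so we regard $S$ as fixed. We study power only at lengths with $nh\ge n^{\epsilon}$ for some fixed $\epsilon>0$. By Chernoff's bound such an $h$ is used with high probability, and $B\gtrsim nh$. We condition on the cell containing each observation. The groups are then independent, and identically distributed within a cell.

For a function $f$ and $0\le c\le1$, define
\[
[f]_c=\sup_{0<a<\sup|f|}a^2\,\Leb\{|f|\ge a\}^c .
\]
Thus $[f]_c\le[f]_0=\sup|f|^2$. Under (c2), $\int|f|^2=\int_0^{L^2}\Leb\{|f|^2\ge x\}dx\le n^{-4d}+C[f]_1\log n$. As $\kappa<2d$ in both theorems,
\begin{equation}\label{eqn:weak}
[f_j]_1\gtrsim n^{-\kappa}\qquad(j\in\calM).
\end{equation}
Call a cell \emph{flat of height $y$} for $f$ if there is $z\in R^q$ with $|z|=y$ such that $|f|\le y$ and $|f-z|\le y/2$ on the cell.

\begin{lem}\label{lem:flat}
There is an integer $k_0=k_0(d,L)$ such that the following hold for $f$ satisfying (c2).

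(i) A dyadic cell $J$ with $y=\sup_J|f|\ge|J|^d$ contains a flat dyadic cell of height $y$ and length $2^{-k_0}|J|$.

(ii) For $0<a<\sup|f|$ there is a dyadic $h\asymp a^{1/d}$, with $h^d\le a$, such that the flat cells of length $h$ and height at least $a$ have total length at least $2^{-k_0}\Leb\{|f|\ge a\}$.
\end{lem}
\textbf{Proof of Lemma \ref{lem:flat}.}
For (i), take a subcell whose closure contains a maximizer $t^*$ of $|f|$ on the closure of $J$, and let $z=f(t^*)$. If $d\le1$, then $|f-z|\le L2^{-k_0d}y$ on it. If $d>1$, then $f$ and $f'$ are within $L|J|^d$ and $L|J|^{d-1}$ of a Taylor polynomial of degree $D-1$ and its derivative on $J$. Markov's inequality for polynomials, applied in each direction of $R^q$, gives $\sup_J|f'|\le Cy/|J|$. In both cases a large $k_0$ suffices.

For (ii), apply (i) to all cells that meet $\{|f|\ge a\}$ and have the largest dyadic length not exceeding $\min(1,a^{1/d})$. \hfill$\Box$

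\medskip
In the next lemma $\tilde R$ stands for either $R$ or (\ref{eqn:damp}). For a group in cell $I$, put $\mu_I=E[\xi_j\tilde R]$ and $\Gamma_I=E[\tilde R\tilde R^\top]/q$. Let $\|\cdot\|_F$ be the Frobenius norm.

\begin{lem}\label{lem:test}
(i) With high probability, no $j\notin\calM$ is accepted in a round with $S\subseteq\calM$.

(ii) Let $\calC$ be one of the collections tested at length $h$, where $nh\ge n^\epsilon$. Suppose that $\|\Gamma_I\|_F\lesssim v$ on $\calC$, and that
\[
\Xi:=\frac{nh\sum_{I\in\calC}|\mu_I|^2}{v\sqrt{|\calC|}}\ge n^\epsilon .
\]
Then, given the pilot groups, $j$ is accepted with high probability.
\end{lem}
\textbf{Proof of Lemma \ref{lem:test}.}
For (i), condition on everything except $X_j$. The $\xi_{gj}$ are then independent and centered, with bounded subGaussian norm. The Hanson--Wright inequality \citep{rv} states that a quadratic form in such variables, whose matrix has zero diagonal and Frobenius norm $V$, exceeds $xV$ with probability at most $2\exp\{-\min(x^2,x)/C\}$. Take $x=\Lambda\ge\log^2(np)$, and sum over the $O(pn\Lambda)$ tests.

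For (ii), $Q_j$ is a sum of independent U-statistics, with $EQ_j=B(B-1)\sum_I|\mu_I|^2$. For two groups in $I$,
\[
E\langle\tilde R_g,\tilde R_{g'}\rangle^2=\|\Gamma_I\|_F^2,\qquad E\langle\tilde R_g,\mu_I\rangle^2\le\|\Gamma_I\|_F|\mu_I|^2 .
\]
Since $|\xi_j|\le C\sqrt G$, the variance formula for U-statistics gives
\[
\mathrm{Var}(Q_j)\lesssim B^3v\sum_I|\mu_I|^2+B^2v^2|\calC|,\qquad EV^2\lesssim B^2v^2|\calC| .
\]
Hence $\{\mathrm{Var}(Q_j)+\Lambda^2EV^2\}/(EQ_j)^2\lesssim\Xi^{-1}+\Xi^{-2}$. The inequalities of Chebyshev and Markov give $Q_j>EQ_j/2>\Lambda V$ with high probability. \hfill$\Box$

\medskip
For $S\subseteq\calM$, write $R=M+\mathcal E$, where $\mathcal E=\sum_i\theta_iE_i$ is $N(0,I_q)$ and independent of the design. The contrast removes the Taylor polynomials of $f_0$ and of $f_l$, $l\in S$. Hence
\[
M=\sum_{l\in\calM\setminus S}M_l+M_*,\qquad M_l=\sum_i\theta_iX_{il}f_l(T_i),
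\]
where $M_*$ depends only on $(T,X_S)$ and $|M_*|\lesssim h^d$. Put
\[
y_I=\max_{l\in\calM\setminus S}\sup_I|f_l|,\qquad v_I=\nu+h^{2d}+y_I^2 .
\]
Then $|M|^2\lesssim h^{2d}+y_I^2$. For $\tilde R=R$ we get $\|\Gamma_I\|_F\le E|M|^2+\nu\lesssim v_I$.

\begin{lem}\label{lem:pilot}
In the algorithm of Section \ref{sec:alg}, let $S\subsetneq\calM$ and $nh\ge n^\epsilon$. With high probability, $v_I\lesssim\hat v_I\lesssim v_I$ for all cells $I$ of length $h$.
\end{lem}
\textbf{Proof of Lemma \ref{lem:pilot}.}
Given the design, $\langle M,\mathcal E\rangle\sim N(0,\nu^2|M|^2)$. Gaussian and $\chi^2$ tail bounds show that, with high probability, all groups satisfy
\[
\big||R|^2-1-|M|^2\big|\le|M|^2/2+C\nu\log n .
\]
This gives the upper bound. For the lower bound we may assume $y_I\ge h^d$, and it suffices to find a pilot group with $|M|^2\ge y_I^2/C$.

Let $l$ attain $y_I$, and let $I'\subset I$ be the flat cell given by Lemma \ref{lem:flat}(i). The choice of $\theta$ gives $\theta_1^2=\Pi_{11}$. By exchangeability within the group, $E(1-\Pi_{11})\le(s+1)D/G\to0$. Given $(T,X_S)$, the term $M_l$ is centered and independent of the rest of $M$. Therefore
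\[
E|M|^2\ge E\sum_i\theta_i^2|f_l(T_i)|^2\ge\frac{y_I^2}4E[\Pi_{11}1\{T_1\in I'\}]\ge\frac{y_I^2}4\{2^{-k_0}-o(1)\}.
\]
As $|M|^2\lesssim y_I^2$, it follows that $P(|M|^2\ge y_I^2/C)\gtrsim1$. There are $B\gtrsim n^\epsilon$ independent pilot groups in each of at most $n$ cells, and the claim follows. \hfill$\Box$

\medskip
The following lemma describes what one round achieves.

\begin{lem}\label{lem:round}
Fix $c\in[0,1]$ and $\epsilon>0$. Let $S\subseteq\calM$, $j\in\calM\setminus S$ and $\rho=\nu+\max_{l\in\calM\setminus S}[f_l]_{\psi(c)}$. If
\[
[f_j]_c\ge n^\epsilon(\rho/n)^{\lambda(c)},
\]
then the algorithm of Section \ref{sec:alg} accepts $j$ in this round with high probability.
\end{lem}
\textbf{Proof of Lemma \ref{lem:round}.}
Choose $a$ such that $w_0=\Leb\{|f_j|\ge a\}$ satisfies $a^2w_0^c\ge[f_j]_c/2$, and take $h$ from Lemma \ref{lem:flat}(ii). Since $(\rho/n)^{\lambda(c)}\ge(\nu/n)^\alpha\gtrsim n^{-2d}$, we have $nh\ge n^{2\epsilon'}$ with $\epsilon'=\epsilon/(8d)$. On each flat cell of height at least $a$, the mean $\mu_I=E\sum_i\theta_i^2f_j(T_i)$ is an average of values of $f_j$. Hence $|\mu_I|\ge a/2$.

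Condition on pilot groups for which Lemma \ref{lem:pilot} holds. There are $O(\log n)$ nonempty strata, so some $\calC_v$ contains such flat cells of total length $w\gtrsim w_0$. Let $W=h|\calC_v|$, so that $w\le W\le1$. On this stratum $\|\Gamma_I\|_F\lesssim v$.

By Lemma \ref{lem:test}(ii), it suffices to show that $\Xi\ge n^{\epsilon'}$ either for one of these flat cells or for $\calC_v$. Suppose not, and put $x=n^{\epsilon'}v/n$. Using $h\asymp a^{1/d}$, the two failures give
\begin{equation}\label{eqn:two}
a^{2/\beta}\lesssim x,\qquad a^{2/\alpha}w\lesssim xW^{1/2}.
\end{equation}
If $c\le\alpha$, raise these to the powers $\beta(1-c/\alpha)$ and $c$, and multiply. If $c>\alpha$, raise the second to the power $\alpha$ and multiply by $w^{c-\alpha}\le W^{c-\alpha}$. In both cases
\begin{equation}\label{eqn:interp}
[f_j]_c\lesssim a^2w^c\lesssim\big(xW^{\psi(c)}\big)^{\lambda(c)} .
\end{equation}

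We now show that $vW^{\psi(c)}\lesssim\rho$. The first part of (\ref{eqn:two}) gives $v\gtrsim n^{\epsilon'}h^{2d}$. Thus $h^{2d}=o(v_I)$ and $v\lesssim v_I\le2(\nu+y_I^2)$ for all $I\in\calC_v$. If $y_I^2\le\nu$ for some $I\in\calC_v$, then $v\lesssim\nu\le\rho$. Otherwise every $I\in\calC_v$ has $y_I^2\gtrsim v$ and $y_I\ge h^d$. By Lemma \ref{lem:flat}(i), some $l\in\calM\setminus S$ has $|f_l|\ge y_I/2$ on a fraction $2^{-k_0}$ of $I$. The same $l$ serves at least a fraction $1/s$ of the cells. Hence $[f_l]_{\psi(c)}\gtrsim vW^{\psi(c)}$, as required.

Now (\ref{eqn:interp}) gives $[f_j]_c\lesssim n^{\epsilon'}(\rho/n)^{\lambda(c)}$. Since $\epsilon'<\epsilon$, this contradicts the hypothesis. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:upper}.}
By Lemma \ref{lem:test}(i), $\hat S_k\subseteq\calM$ for all $k$ with high probability. Recall $\bar c_k$ and $e_k$ from Appendix A. Put $\rho_k=\nu+\max_{l\in\calM\setminus\hat S_k}[f_l]_{\bar c_k}$, where an empty maximum is zero. Then $\rho_0\le C$. By Lemma \ref{lem:round}, with high probability, for all $k\ge1$ and $j\in\calM\setminus\hat S_k$,
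\[
[f_j]_{\bar c_k}<n^\epsilon(\rho_{k-1}/n)^{\lambda(\bar c_k)} .
\]
We have $\lambda(\bar c_k)(1+\gamma/2)\ge\beta(1+\gamma/2)\ge\gamma/2$, because $\gamma\le4d$. Induction therefore gives $\rho_k\lesssim n^{k\epsilon-\min(e_k,\gamma/2)}$. In the last round $\bar c_m=1$ and $\lambda(1)=\alpha$. So any $j\in\calM\setminus\hat S_m$ satisfies
\[
[f_j]_1\lesssim n^{m\epsilon-\alpha\{1+\min(e_{m-1},\gamma/2)\}}=n^{m\epsilon-\min(\kappa_m,\kappa_J)} .
\]
For $\kappa<\min(\kappa_m,\kappa_J)$ and small $\epsilon$, this contradicts (\ref{eqn:weak}).

For the second case, it suffices to show that a round with $S\subsetneq\calM$ accepts a new active covariate with high probability. Let $y^2=\max_{l\in\calM\setminus S}[f_l]_0$.

If $y^2\ge\nu$, apply Lemma \ref{lem:round} with $c=0$ to the maximizer. Here $\rho\le2y^2$, so the hypothesis holds once $y^2\ge Cn^{(2d+1)\epsilon-2d}$. This is true for small $\epsilon$, since $\nu\gtrsim n^{1/2-2d}$. If $y^2<\nu$, apply the lemma with $c=1$ and $\rho\le2\nu$. Its hypothesis follows from (\ref{eqn:weak}) and $\kappa<\kappa_J$. \hfill$\Box$

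\medskip\noindent
\textbf{Proof of Theorem \ref{thm:atom}.}
Lemma \ref{lem:test}(i) excludes false positives. Fix $j\in\calM$.

\emph{Step 1: moments of the damped residual.}
Since $v\ge2\nu$, we have $\tau\le\nu$. Gaussian integration gives
\[
E[\tilde R\mid M]=\Phi(M),\qquad \Phi(x)=x\exp\{-|x|^2/(2v)\},
\]
and
\[
E[\tilde R\tilde R^\top\mid M]=\frac{(1+\tau)^{q+2}}{(1+2\tau)^{q/2}}\,e^{-q|M|^2/(qv+1)}\Big\{\frac{MM^\top}{(1+2\tau)^2}+\frac{I_q}{1+2\tau}\Big\}.
\]
The first factor is at most $4e^{q\tau^2/2}\le C$. Hence, in every cell,
\begin{equation}\label{eqn:cap}
\|\Gamma_I\|_F\le C\Big(\sup_{x\ge0}xe^{-x/(2v)}+\nu\Big)\le Cv .
\end{equation}

\emph{Step 2: damping preserves the signal.}
Let $I$ be flat for $f_j$, with height $y\ge h^d$ and center $z$. We claim that some grid value $v\lesssim\nu+y^2$ gives $|\mu_I|\gtrsim y$.

Write $M=M_j+M'$. Then $|M_j|\le Cy$, and $(T,M')$ is independent of $X_j$. The function $F(v)=E\exp\{-|M'|^2/(2v)\}$ is nondecreasing and at most one. Let $x_0$ be an atom of mass $\pi_0$, and put $\pi_*=\pi_0^{sG}$. Since $G=D+1$ and $s=o(\log n)$, we have $\pi_*\gtrsim1$.

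With probability at least $\pi_*$, all other active covariates equal $x_0$ throughout the group. In that case $M'$ is the contrast of the smooth function $f_0+x_0\sum_{l\in\calM\setminus\{j\}}f_l$, so $|M'|\le Csh^d\le Csy$. Let $v_0$ be the smallest grid value that is at least $C_1s^2y^2/\pi_*^2$, with $C_1$ a large constant. Then $F(v_0)\ge\pi_*/2$. As $F\le1$, there is $v=2^iv_0$ with $0\le i\le Cs$ such that $F(2v)\le\frac{17}{16}F(v)$. This $v$ lies in the grid and satisfies $v\lesssim\nu+y^2$.

Put $t=|M'|^2/v$. The inequality $te^{-t/2}\le4(e^{-t/4}-e^{-t/2})$ gives
\[
E[te^{-t/2}]\le4\{F(2v)-F(v)\}\le F(v)/4 .
\]
The second derivative of $\Phi$ has norm at most $C/\sqrt v$, whatever the dimension. Also $E[\xi_j\Phi(M')]=0$, and $E[\xi_jM_j\mid T,M']=\bar f$ with $\bar f=\sum_i\theta_i^2f_j(T_i)$. Expanding $\Phi$ around $M'$, we obtain
\[
\Big|\mu_I-E\Big[e^{-t/2}\Big(\bar f-\frac{\langle M',\bar f\rangle}{v}M'\Big)\Big]\Big|\le\frac{Cy^2}{\sqrt v}.
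\]
Flatness gives $|\bar f|\le y$ and $\langle\bar f,z/y\rangle\ge y/2$. For $C_1$ large, therefore,
\[
\langle\mu_I,z/y\rangle\ge\frac y2F(v)-\frac y4F(v)-\frac{Cy\pi_*}{\sqrt{C_1}}\ge\frac{y\pi_*}{16},
\]
which proves the claim.

\emph{Step 3: power.}
Suppose first that $\sup|f_j|^2>\nu$. Lemma \ref{lem:flat}(ii) with $a=\sqrt\nu$ gives a flat cell of height $y\ge\sqrt\nu$ and length $h\asymp\nu^{1/(2d)}$. By Step 2 and (\ref{eqn:cap}), one of the tests on this cell has $\Xi\gtrsim nh\gtrsim n^{1-\gamma/(4d)}\ge n^{1/(4d)}$.

Now suppose that $\sup|f_j|^2\le\nu$. By (\ref{eqn:weak}), there is $a$ with $a^2w_0\gtrsim n^{-\kappa}$, where $w_0=\Leb\{|f_j|\ge a\}$. The length given by Lemma \ref{lem:flat}(ii) satisfies $h\gtrsim n^{-\kappa/(2d)}$, and $\kappa<2d$. Step 2 assigns a grid value $v\lesssim\nu$ to each flat cell of height at least $a$. The grid has at most $\Lambda$ points, so one value serves flat cells of total length $\gtrsim w_0$. For this value, the test over all $1/h$ cells has
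\[
\Xi\gtrsim\frac{na^2w_0\sqrt h}{\nu}\gtrsim n^{1+\gamma/2-\kappa/\alpha},
\]
and the exponent is positive because $\kappa<\kappa_J$.

In both cases Lemma \ref{lem:test}(ii) shows that $j\in\tilde S$ with high probability. A union bound over $\calM$ completes the proof. \hfill$\Box$

\end{document}
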